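\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\fbox{}}
\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newcommand{\F}{\mathbb F_2}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\ee}{\mathbf e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{On Missing Weights of a Random Linear Code and Missing Inner Products of Its Sensing Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The probability that a random binary linear code of length $p$ and dimension $k$ misses a weight $w$ of exponentially large expected multiplicity is analyzed. If $2^v$ is the largest power of two dividing $w$, its exponent is asymptotic to $k^{v+1}/(v+1)!$, in a range of $k$ that is optimal up to a logarithmic factor. In that range, almost every code that misses $w$ misses its entire residue class modulo $2^{v+1}$. It is also shown that, below the critical exponent, the associated bipolar sensing matrix attains the prescribed incoherence with probability $2^{-\Omega(p^2)}$.
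\end{abstract}

\section{Introduction}

Wadayama \cite{wad} forms a bipolar sensing matrix $\Phi(H)$ from the nonzero codewords of the code defined by a random $r\times p$ parity check matrix $H$. The inner products between its columns are the numbers $1-2w/p$ at which the weight distribution $A_w(H)$ is nonzero. Small incoherence thus means that certain weights are missing. The converse half of the threshold theorem in \cite{wad} rests on Chebyshev's inequality, which for a single weight reads
\begin{equation}\label{cheb}
\Prob[A_w(H)=0]\le 1/E[A_w(H)].
\end{equation}

Higher moments of $A_w(H)$ have since been determined \cite{LM} \cite{Sam}, and the neighborhood of the Gilbert--Varshamov distance, where the mean is $O(p)$, has been studied in \cite{HHLT} \cite{YZ} \cite{Sag}. Weights in cosets of small codes are treated in \cite{MRV} \cite{Baz}. When the mean is exponentially large, (\ref{cheb}) is still the estimate in use (e.g., \cite[Lemma 3.2]{Elias}), and we know of no superexponential bound. Two-sided concentration cannot give one. With $k\defeq p-r$, all weights are even with probability about $2^{-k}$, and this event doubles the mean of $A_w(H)$ for even $w$.

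We ask how likely it really is that an expected weight is missing, and which codes miss it. The answer depends on the largest power $2^v$ dividing $w$. If $k^{2v-1}\log_2(2p/k)$ is at most a small multiple of $p$, the probability is
\[
\begin{array}{ll}
(1+o(1))\,2^{-k}, & v=0,\\
(1+o(1))\,2^{-k(k-1)/2}, & v=1,\\
2^{-k^{v+1}/(v+1)!+O(k^v)}, & v\ge2.
\end{array}
\]
The first line covers every fixed rate, and the second every small fixed rate. For larger $v$ and low rate, the exponent saturates at $k\sqrt{kp}$, up to a factor $O(\sqrt{\log_2(2p/k)})$. As a consequence, the exponent $f_1$, for which \cite[Theorem 2]{wad} gives a finite upper bound, equals $-\infty$ below the threshold. The upper bounds all come from Theorem \ref{localglobal}, which states that a random code containing a weight congruent to $w$ modulo $2^s$ is extremely likely to contain $w$ itself.

\section{Preliminaries}

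\subsection{Notation}
The Hamming weight is denoted by $w_h$ and the binary entropy function by $H_2$. For $a,g\in\F^k$, the symbol $[a\cdot g]$ is the inner product regarded as the integer $0$ or $1$, and $\chi_a(g)\defeq(-1)^{a\cdot g}$. For a set $Z\subset\F^k$, a function $\phi:Z\to\{\pm1\}$ and a uniform $g$, orthogonality gives
\begin{equation}\label{pars}
E_g\bigl[(E_{a\in Z}\,\phi(a)\chi_a(g))^2\bigr]=1/|Z|.
\end{equation}
For real $x$, let $\ee(x)\defeq e^{2\pi ix}$, and let $\|x\|$ be the distance from $x$ to the nearest integer. We use
\begin{equation}\label{cos}
|\cos\pi x|\le e^{-4\|x\|^2},\qquad 1-\cos2\pi x\le20\|x\|^2 .
\end{equation}

A constant $\eta>0$ is fixed, $p$ tends to infinity, and we assume throughout that
\begin{equation}\label{standing}
(\log_2p)^3\le k\le(1-\eta)p,\qquad \binom pw2^{-r}\ge2^{\eta k}.
\end{equation}
The second condition says that $E[A_w(H)]\ge2^{\eta k}$. Put
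\[
\Lambda\defeq\log_2(2p/k),\qquad T\defeq k\sqrt{kp/\Lambda}.
\]
Constants, including those in $O$, $\Omega$ and $\gtrsim$, may depend on $\eta$ and on the integers $s$ and $v$ when these are fixed. They do not depend on the rate $k/p$.

\subsection{Random ensembles}
Let $H$ be uniform on $\F^{r\times p}$, and let $C(H)$ be its kernel. The columns of $\Phi(H)$ are the vectors $p^{-1/2}((-1)^{c_i})_i$ for all nonzero $c\in C(H)$. The incoherence $\mu(\Phi(H))$ is the largest absolute inner product between distinct columns.

Let $C$ be a uniform $k$-dimensional subspace of $\F^p$. The code $C(H)$ is uniform given its dimension, which is at least $k$ and exceeds $k$ with probability at most $2^{-k}$. Hence every property $\mathcal E$ inherited by subcodes satisfies
\begin{align}
(1-2^{-k})\Prob[C\in\mathcal E]&\le\Prob[C(H)\in\mathcal E]\nonumber\\
&\le\Prob[C\in\mathcal E].\label{models}
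\end{align}
A uniform $k\times p$ matrix has full rank with probability greater than $1/4$, and its row space is then distributed as $C$.

\subsection{Weights modulo a power of two}
Let $\Gamma_s$ be the additive group of functions $\F^k\to\mathbb Z/2^s\mathbb Z$ generated by the functions $a\mapsto[a\cdot g]$. Its elements are the maps $a\mapsto w_h(aG)\bmod2^s$, where $G$ has $k$ rows. The next lemma collects standard facts from the theory of divisible codes \cite{Ward} and a form of Warning's theorem. We write $a^I\defeq\prod_{i\in I}a_i$.

\begin{lemma}\label{gamma}
(i) The group $\Gamma_s$ consists of the functions $\sum_{1\le|I|\le s}c_I2^{|I|-1}a^I$ with integer $c_I$. Thus $\log_2|\Gamma_s|=k^s/s!+O(k^{s-1})$.

(ii) A nonempty level set of an element of $\Gamma_s$ projects onto $\F^J$ for some set $J$ of at least $k-2^s$ coordinates.\\
(Proof) Part (i) follows by M\"obius inversion from
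\[
[a\cdot g]=\sum_{\emptyset\ne I\subset\mathrm{supp}(g)}(-2)^{|I|-1}a^I .
\]
By Lucas' theorem, the $j$-th binary digit of the weight is the elementary symmetric polynomial of degree $2^j$. The indicator of a level set is therefore a polynomial over $\F$ of degree less than $2^s$. A monomial $a^I$ of maximum degree in it survives every assignment of the variables outside $I$. Take $J$ to be the complement of $I$.
\hfill\qed
\end{lemma}

\subsection{Auxiliary estimates}
A linear map $\sigma:\F^k\to\F^b$ sorts a list of $N$ vectors into $2^b$ {\em buckets}. In any division of $N$ objects into $2^b$ groups, a group is called {\em balanced} if its size lies between $\frac12N2^{-b}$ and $\frac32N2^{-b}$.

\begin{lemma}\label{hash}
If no vector occurs more than twice in the list, then some $\sigma$ has at most $8\cdot4^b/N$ unbalanced buckets.\\
(Proof) Under a uniform $\sigma$, distinct vectors collide with probability $2^{-b}$. The bucket sizes $N_\lambda$ thus satisfy $E\sum_\lambda(N_\lambda-N2^{-b})^2\le2N$.
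\hfill\qed
\end{lemma}

The proofs of the next two lemmas are given in the Appendix.

\begin{lemma}\label{affine}
Let $U$ be uniform on an affine subspace of $\F^N$ of codimension at most $t$.

(i) For $|\xi|\le1/4$, $|E\,\ee(\xi w_h(U))|\le e^{-4\xi^2N+4|\xi|t}$.

(ii) If $t\le N/3$, then for any fixed signs and real $\zeta,\beta$,
\[
E\bigl\|\beta+\zeta\textstyle\sum_i\pm U_i\bigr\|^2\gtrsim\min\{1,N\|2\zeta\|^2\}.
\]

(iii) There is an absolute constant $K_0$ with the following property. Assume that $N$ is large, $\sqrt{N\ln N}\le t\le N/K_0$, $|w'-N/2|\le t$, and $w_h(U)$ always has the parity of $w'$. Then $\Prob[w_h(U)=w']\ge e^{-K_0t^2/N}$.
\hfill\qed
\end{lemma}

\begin{lemma}\label{tensor}
Fix $s\ge1$. Let $a_1,\dots,a_N\in\F^k$ be independent, each uniform on a set of size at least $2^y$, where $y$ is large. Then
\[
\Prob\bigl[\textstyle\sum_ja_j^{\otimes s}=0\bigr]\le2^{-\Omega(\min\{yN,\,y^s\})}.
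\]
\hfill\qed
\end{lemma}

\section{Probability of a missing weight}

We split a random generator matrix into two blocks. The first block brings many codewords close to the desired weight. The second block, of length $n$, is used to reach this weight exactly.

Fix $s\ge1$. For small positive constants $\rho,\kappa,\gamma$, chosen in this order, define
\begin{align*}
z&\defeq\lfloor\eta k/10\rfloor,& n&\defeq\lfloor\rho p\rfloor,\\
d&\defeq2\lfloor\kappa k/\Lambda\rfloor,& \ell&\defeq\lfloor\gamma\sqrt{dn}\rfloor,\\
B&\defeq\min\{k^s,\sqrt{dn}\},& L&\defeq\lceil B/d\rceil,
\end{align*}
and $\xi_0\defeq2^{-s-6}\sqrt{d/n}$. The constant $\rho$ is chosen in Lemma \ref{coarse}, and $\gamma\le\rho$ in Lemma \ref{coset}. We take $\kappa$ so small that
\begin{equation}\label{dchoice}
d\le n,\qquad e^d\le(en/d)^d\le2^{z/8}.
\end{equation}
Then $\log p=o(d)$, and
\begin{equation}\label{rel}
d\le B\le n,\qquad B\le Ld\le2B,\qquad n/L\ge B/2.
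\end{equation}
The product $kB$ has the order of $\min\{k^{s+1},T\}$.

\subsection{Approaching the desired weight}

\begin{lemma}\label{coarse}
Let $Z\subset\F^k$ have at least $2^{k-2^s}$ elements, and let $G_1$ be a uniform $k\times(p-n)$ matrix. Except with probability $2^{-\Omega(kB)}$, there is an integer $w_1$ with $|w-w_1-n/2|\le\ell$ such that $w_h(aG_1)=w_1$ for at least $2^{2z}$ vectors $a\in Z$.\\
(Proof) Reveal the columns one at a time, and at each time divide $Z$ into classes according to the weight accumulated so far. A class is {\em large} if it has at least $2^z$ elements. The next column $g$ is {\em bad} if the average of $\chi_a(g)$ over some large class exceeds $1/p$ in absolute value. By (\ref{pars}), this has conditional probability at most $p^32^{-z}$. Hence $\ell$ or more bad columns occur with probability at most $(p^42^{-z})^\ell=2^{-\Omega(kB)}$.

Fix $G_1$ with fewer bad columns, and mark exactly $\ell-1$ columns, including the bad ones. Let $q$ be the number of unmarked columns, and let $x^*\defeq\lfloor w-n/2\rfloor$. We claim that
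\begin{equation}\label{binom}
2^{-q}\binom q{x^*}\ge2^{-k+5z}.
\end{equation}
Put $D(u)\defeq1-H_2((1-u)/2)$ and $y\defeq|p-2w|/p$. By (\ref{standing}),
\begin{equation}\label{ybound}
y^2/2\le D(y)\le(1-\eta)k/p,
\end{equation}
so $y$ is bounded away from $1$. Since $\ell\le\rho\sqrt{kp}$, the number $y'\defeq|q-2x^*|/q$ is at most $y+O(\rho\sqrt{k/p})$. Away from $1$ we have $D'(u)=O(u)$, and so $qD(y')\le(1-\eta)k+O(\rho k)$. These implied constants depend only on $\eta$. The left side of (\ref{binom}) is at least $2^{-qD(y')}/(q+1)$, which proves the claim for small $\rho$.

Consider the Markov chain whose state is the accumulated weight. It moves up with probability equal to the fraction of the current class having a one in the next column. At each time, its distribution is that of the accumulated weight of a uniform $a\in Z$. Modify the chain by using a fair coin at classes that are not large. This changes the probability of any event by at most $p^22^z/|Z|$, which bounds the probability that the original chain visits such a class.

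In the modified chain, both outcomes of each unmarked step have conditional probability at least $(1-1/p)/2$. By (\ref{binom}), the unmarked steps sum to $x^*$ with probability at least $2^{-k+5z}/4$. Therefore at least
\[
|Z|2^{-k+5z}/4-p^22^z\ge p2^{2z}
\]
vectors $a\in Z$ satisfy $x^*\le w_h(aG_1)<x^*+\ell$. Take the most frequent of these weights.
\hfill\qed
\end{lemma}

\subsection{Exponential sums}

In this subsection and the next, $Z\subset\F^k$ is any fixed set with $|Z|\ge2^z$, and $G=(g_1,\dots,g_n)$ is a uniform $k\times n$ matrix. The constants in this subsection do not depend on $\gamma$.

A {\em random tuple} $\mathbf a=(a_1,\dots,a_{2L})$ is drawn independently of $G$ as follows. Partition $Z$ uniformly at random into parts $Z_1,\dots,Z_L$ whose sizes differ by at most one. Then choose $a_{2j-1}$ and $a_{2j}$ independently and uniformly from $Z_j$. Given the partition, the entries are independent and uniform on sets of size at least $2^{z/2}$. Define
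\[
Y(g)\defeq\sum_{j=1}^{2L}(-1)^j[a_j\cdot g]=-\frac12\sum_{j=1}^{2L}(-1)^j\chi_{a_j}(g)
\]
and $S(\zeta)\defeq\sum_{i=1}^n\|\zeta Y(g_i)\|^2$. Equal entries occur only within a pair, where they cancel. Hence $E_gY(g)^2\le L$.

\begin{lemma}\label{tuples}
There is $c>0$ such that, for each $\zeta\in[\xi_0,2^{-s}]$, the bound
$\Prob_{\mathbf a}[S(\zeta)<cB]\le2^{-\Omega(B)}$
holds except with probability $2^{-\Omega(kB)}$ over $G$.\\
(Proof) Let $b\ge0$ be the least integer with $L2^{-b}\le z/16$, and put $\zeta_1\defeq2^{-s-1}(2^bL)^{-1/2}$. We will show that
\begin{equation}\label{goal}
S(\zeta)\gtrsim2^{-b}n
\end{equation}
for each $\zeta\in[\zeta_1,2^{-s}]$, with the stated exceptional probabilities. This suffices for such $\zeta$, since $2^{-b}n\gtrsim B$ by (\ref{rel}). If $\xi_0\le\zeta<\zeta_1$, apply (\ref{goal}) to $j\zeta$ with $j=\lceil\zeta_1/\zeta\rceil$ to obtain
\[
S(\zeta)\ge S(j\zeta)/j^2\gtrsim nL\zeta^2\gtrsim Ld\ge B.
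\]

{\em Case $b=0$.} Draw $M\defeq\lfloor z/(8L)\rfloor$ independent tuples. They have at most $z/4$ entries in total, so each entry lies in the span of its predecessors with conditional probability at most $2^{-z/4}$. Call a tuple {\em fresh} if it raises the dimension of the span by at least $4L/3$ when $s\ge2$, or by $2L$ when $s=1$. The conditional probability of not being fresh is at most $4^L2^{-zL/6}$ or $2L2^{-z/4}$, respectively. Since $B\le k$ when $s=1$, both are at most $2^{-c_1B}$ for some $c_1>0$.

Fix $M$ fresh tuples. For one of them, condition on $aG$ for all entries $a$ of the earlier tuples. The columns $g_i$ remain independent, and $([a_j\cdot g_i])_j$ is uniform on an affine subspace of dimension at least $4L/3$. It follows that $E\|\zeta Y(g_i)\|^2\ge c_2$ for a constant $c_2>0$. For $\zeta\le1/4$, this is Lemma \ref{affine}(ii). For $\zeta>1/4$, we have $s=1$, so $|E\,\ee(\zeta Y(g_i))|=|\cos\pi\zeta|^{2L}\le1/2$, and (\ref{cos}) applies.

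Call a tuple {\em small} if $S(\zeta)<c_2n/2$. By the Chernoff bound, the $M$ fixed tuples are all small with probability at most $e^{-c_2nM/8}$ over $G$. On the other hand, if $G$ satisfies $\Prob_{\mathbf a}[\mbox{small}]\ge2^{1-c_1B}$, then $M$ random tuples are all fresh and small with probability at least $2^{-c_1BM}$. We may assume $c_1\le c_2/16$. Such matrices $G$ then have probability at most
\[
(2^{c_1B}e^{-c_2n/8})^M=2^{-\Omega(nM)}=2^{-\Omega(kB)},
\]
where (\ref{rel}) was used twice.

{\em Case $b\ge1$.} Now $z/16<2L2^{-b}\le z/8$. Call a tuple {\em regular} if the following two conditions hold.

(a) In every division of its entries into $2^b$ groups, fewer than a quarter of the groups are balanced and have rank less than two thirds of their size.

(b) For every $0\le b'\le b$, in every division into $2^{b'}$ groups, fewer than a quarter of the groups are balanced and satisfy $\sum a_j^{\otimes s}=0$.

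Condition on the partition of $Z$, and fix a division of the indices. A violation of (a) requires at least $L/12$ entries of balanced groups to lie in the span of their predecessors in the same group. These groups have size at most $z/4$, so the probability is at most $4^L2^{-zL/48}$. By Lemma \ref{tensor} and the independence of the groups, a violation of (b) has probability at most $2^L2^{-\Omega(\min\{zL,z^s\})}$. There are only $2^{O(L\log p)}=2^{o(B)}$ divisions. Thus a tuple is regular except with probability $2^{-\Omega(B)}$.

Fix a regular tuple, and put $Q(\zeta)\defeq E_g\|\zeta Y(g)\|^2$. We show that $Q(\zeta)\gtrsim2^{-b}$, using the hashing and granularity argument of \cite{GOSSW}. For any linear map $\sigma a=(a\cdot h_1,\dots,a\cdot h_u)$, let
\[
R_\lambda(g)\defeq\sum_{j:\,\sigma a_j=\lambda}(-1)^j\chi_{a_j}(g).
\]
The function $\tau\mapsto\zeta Y(g+\sum_l\tau_lh_l)$ on $\F^u$ has Fourier coefficients $-\zeta R_\lambda(g)/2$. Rounding it to the nearest integer gives a function whose coefficients lie in $2^{-u}\mathbb Z$. Parseval's identity for the difference, averaged over $g$, yields
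\begin{equation}\label{gran}
Q(\zeta)\ge4^{-u}\sum_\lambda E_g\|2^{u-1}\zeta R_\lambda(g)\|^2
\end{equation}
for every real $\zeta$.

Let $\zeta^*$ be the multiple of $2^{-b-1}$ nearest to $\zeta$, with ties broken downward, and let $\Delta\defeq|\zeta-\zeta^*|$. By Lemma \ref{hash} and (a), for some $\sigma$ with $u=b$, at least a quarter of the buckets are balanced and have rank at least two thirds of their size. Applying Lemma \ref{affine}(ii), with frequency $2^b\zeta$, to these buckets in (\ref{gran}) gives
\begin{equation}\label{far}
Q(\zeta)\gtrsim2^{-b}\min\{1,z4^b\Delta^2\}\gtrsim\min\{2^{-b},L\Delta^2\}.
\end{equation}
If $\zeta^*=0$, then $\Delta\ge\zeta_1$, and (\ref{far}) is the required bound.

Otherwise $\zeta^*$ is an odd multiple of $2^{-u}$, where $s\le u\le b+1$ because $\zeta\le2^{-s}$. Put $b'=u-s$. By Lemma \ref{hash} and (b), some map to $\F^{b'}$ has at least $2^{b'}/4$ buckets on which the multilinear form $\sum_j\prod_{l=1}^s(a_j\cdot h_l)$ is nonzero. Such a form equals $1$ with probability at least $2^{-s}$ for uniform $h_1,\dots,h_s$. In that event, an odd number of entries of the bucket satisfy $a_j\cdot h_l=1$ for all $l$. Appending suitable $h_1,\dots,h_s$ therefore gives a map to $\F^u$ with at least $2^{b'-s-2}$ buckets of odd size. Each of them has $\|2^{u-1}\zeta^*R_\lambda(g)\|=1/2$, so (\ref{gran}) gives $Q(\zeta^*)\gtrsim2^{-u}\gtrsim2^{-b}$. By the triangle inequality,
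\[
\sqrt{Q(\zeta)}\ge\sqrt{Q(\zeta^*)}-\Delta\sqrt L .
\]
This proves $Q(\zeta)\gtrsim2^{-b}$ when $L\Delta^2$ is at most a small multiple of $2^{-b}$, and (\ref{far}) proves it otherwise.

Finally, $nQ(\zeta)\gtrsim nz/L\gtrsim kB$. By the Chernoff bound, a regular tuple has $S(\zeta)<nQ(\zeta)/2$ with probability $2^{-\Omega(kB)}$ over $G$. By Markov's inequality, except with probability $2^{B-\Omega(kB)}$ over $G$, the regular tuples for which this happens have total probability at most $2^{-B}$. This proves (\ref{goal}).
\hfill\qed
\end{lemma}

For $x\in\F^n$, define $F_x(\xi)\defeq E_{a\in Z}\,\ee(\xi w_h(x+aG))$.

\begin{lemma}\label{high}
There is $c_0>0$ such that, except with probability $2^{-\Omega(kB)}$ over $G$, all but a fraction $2^{-\Omega(B)}$ of the vectors $x$ satisfy
\begin{equation}\label{highbound}
|F_x(\xi)|\le2e^{-c_0d}\quad\mbox{for all }\xi_0\le|\xi|\le2^{-s-1}.
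\end{equation}
(Proof) Let $\delta\defeq e^{-c_0d}$ with $c_0\le1$, and fix $\xi>0$ in the range. Let $F_x^{(j)}$ be the corresponding average over the part $Z_j$. Over the random partition, it has mean $F_x(\xi)$ and variance at most $2^{-z/2}$, while $\delta\ge2^{-z/8}$. Hence, if $|F_x(\xi)|\ge\delta$, then with probability at least $1/2$ all the $|F_x^{(j)}|$ are at least $\delta/2$. Averaging over $x$ and the partition, we obtain
\begin{align*}
&\tfrac12(\delta/2)^{2L}\,\Prob_x[|F_x(\xi)|\ge\delta]\le E\prod_{j=1}^L|F_x^{(j)}|^2\\
&\qquad=E_{\mathbf a}\prod_{i=1}^n\cos(2\pi\xi Y(g_i))\le E_{\mathbf a}\,e^{-4S(2\xi)}.
\end{align*}
The equality holds because flipping $x_i$ reverses the sign of the contribution $Y(g_i)$ of the $i$-th coordinate. By Lemma \ref{tuples}, the last expectation is $2^{-\Omega(B)}$, except with probability $2^{-\Omega(kB)}$.

The function $F_x$ is $2\pi n$-Lipschitz and $|F_x|$ is even, so it suffices to take a union bound over $O(n/\delta)$ values of $\xi$. Since $(n/\delta)(2/\delta)^{2L}=2^{O(c_0B)}$, the claim follows for small $c_0$.
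\hfill\qed
\end{lemma}

\subsection{Reaching the desired weight}

\begin{lemma}\label{coset}
Let $w'$ be an integer with $|w'-n/2|\le\ell$. Call $x\in\F^n$ {\em exceptional} if the weights $w_h(x+aG)$, $a\in Z$, are all congruent to $w'$ modulo $2^s$, but none equals $w'$. Except with probability $2^{-\Omega(kB)}$ over $G$, the fraction of exceptional vectors is $2^{-\Omega(B)}$.\\
(Proof) Call a nonzero $u\in\F^n$ {\em biased} if $w_h(u)\le d$ and $|E_{a\in Z}\chi_a(Gu)|>2^{-z/4}$. There are at most $2^{z/8}$ candidates by (\ref{dchoice}), and each is biased with probability at most $2^{-z/2}$ by (\ref{pars}). These events are independent for linearly independent vectors $u$. Thus, except with probability $2^{-z\ell/4}$, the biased vectors and the all-one vector span a space $W$ of dimension at most $\ell$. For such $G$, we show that no exceptional $x$ satisfies (\ref{highbound}). Lemma \ref{high} then completes the proof.

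Suppose that $x$ is exceptional and satisfies (\ref{highbound}). Let $U\defeq x+aG$ with $a$ uniform on $Z$, and let $U'$ be the sum of $U$ and an independent uniform element of $W^\perp$. Given $a$, the vector $U'$ is uniform on an affine subspace of codimension at most $\ell$, and its weight has the parity of $w'$. Put $\varphi(\xi)\defeq E\,\ee(\xi(w_h(U)-w'))$, and define $\psi(\xi)$ likewise from $U'$. These functions have periods $2^{-s}$ and $1/2$, respectively. Fourier inversion and Lemma \ref{affine}(iii) give
\begin{equation}\label{twoint}
\int_{|\xi|\le2^{-s-1}}\!\!\varphi=0,\qquad\int_{|\xi|\le1/4}\!\!\psi\ge\tfrac12e^{-K_0\gamma^2d}.
\end{equation}

We next compare the integrands near zero. The expectation $E(-1)^{u\cdot U'}$ equals $E(-1)^{u\cdot U}$ for $u\in W$ and vanishes otherwise. Hence the two differ by at most $2^{-z/4}$ whenever $w_h(u)\le d$. For $X\defeq\sum_i(-1)^{U_i}$ and the corresponding sum $X'$, this implies
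\[
|EX^j-EX'^j|\le n^j2^{-z/4},\qquad j\le d.
\]
Given $a$, at least $n-\ell$ coordinates of $U'$ are independent and uniform. Khintchine's inequality therefore gives $EX'^d\le(2\sqrt{dn})^d$. Since $d$ is even, Taylor's formula and (\ref{dchoice}) show that, for $|\xi|\le\xi_0$,
\begin{align*}
|\varphi(\xi)-\psi(\xi)|&\le2^{-z/4}\sum_{j\le d}\frac{n^j}{j!}+\frac{2(2\pi\xi_0\sqrt{dn})^d}{d!}\\
&\le2^{-z/8}+2e^{-d}\le3e^{-d}.
\end{align*}

On the remaining parts of the two intervals, $|\varphi|\le2e^{-c_0d}$ by (\ref{highbound}), and $|\psi|\le e^{-2\xi_0^2n}$ by Lemma \ref{affine}(i), provided that $\gamma\le2^{-s-7}$. The integrals in (\ref{twoint}) thus differ by at most $6e^{-cd}$, where $c>0$ does not depend on $\gamma$. This is a contradiction when $K_0\gamma^2<c$.
\hfill\qed
\end{lemma}

We can now prove the central result.

\begin{theorem}\label{localglobal}
For each $s\ge1$ there is $c>0$ with the following property. If $k^s\le cT$, then the probability that $C$ has a codeword of weight congruent to $w$ modulo $2^s$, but no codeword of weight $w$, is at most
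\[
2^{-c\min\{k^{s+1},\,T\}}.
\]
(Proof) At the cost of a factor of $4$, we may use a uniform generator matrix $(G_1,G_2)$, where $G_2$ has $n$ columns. Fix a nonempty level set $Z$ of an element of $\Gamma_s$. Let $\mathcal B_Z$ be the event that every $a\in Z$ gives a weight congruent to $w$ and none gives $w$. The event in the theorem is covered by at most $|\Gamma_s|=2^{O(k^s)}$ events $\mathcal B_Z$. It is therefore enough to prove that $\Prob[\mathcal B_Z]\le2^{-\Omega(kB)}$.

By Lemma \ref{gamma}(ii), Lemma \ref{coarse} applies to $Z$. Fix $G_1$ satisfying its conclusion, and let $Z'$ be the resulting set of at least $2^{2z}$ vectors. Put $w'\defeq w-w_1$ and $j\defeq\lfloor z/4\rfloor$. By Lemma \ref{hash}, some $\sigma:\F^k\to\F^j$ divides $Z'$ into buckets that all have size at least $2^z$. Let $Z'_1,\dots,Z'_j$ be the buckets of the unit vectors. Generate $G_2$ by
\[
aG_2=aG+\textstyle\sum_{l=1}^j(\sigma a)_l\,x_l,
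\]
where $G$ and $x_1,\dots,x_j\in\F^n$ are independent and uniform. On $Z'_l$ we have $aG_2=x_l+aG$. Thus $\mathcal B_Z$ forces each $x_l$ to be exceptional for $Z'_l$. Given $G$, these $j$ events are independent. By Lemma \ref{coset}, they all occur with probability at most
\[
j2^{-\Omega(kB)}+2^{-\Omega(jB)}=2^{-\Omega(kB)}.
\]
\hfill\qed
\end{theorem}

\subsection{Asymptotic analysis}

Recall that $2^v$ is the largest power of two dividing $w$. Let $\mathcal D_v$ be the class of codes with no weight congruent to $2^v$ modulo $2^{v+1}$. Every such code misses $w$. The class $\mathcal D_0$ consists of the even codes, and $\mathcal D_1$ of the codes whose even-weight subcode is doubly even.

\begin{lemma}\label{local}
For each $v\ge0$ there is $c>0$ such that, if $k^{2v-1}\le cp$, then $\Prob[C\in\mathcal D_v]$ equals
\begin{equation}\label{values}
\left\{\begin{array}{ll}
(1+o(1))\,2^{-k}, & v=0,\\
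(1+o(1))\,2^{-k(k-1)/2}, & v=1,\\
2^{-k^{v+1}/(v+1)!+O(k^v)}, & v\ge2.
\end{array}\right.
\end{equation}
(Proof) For $v=0$, the probability is $(2^r-1)/(2^p-1)$.

For $v=1$, let $V$ be the space of even-weight words. Except with probability $O(2^{-k})$, the code $C\cap V$ is a uniform $(k-1)$-dimensional subspace of $V$. In the remaining case it is a uniform $k$-dimensional subspace, which is no more likely to be doubly even. Choose a basis of a uniform $(k-1)$-dimensional subspace sequentially. Given a doubly even span $C_j$ of dimension $j$, the next vector must lie in $V\cap C_j^\perp$ and have weight divisible by $4$. By Lemma \ref{affine}(i) with $\xi=1/4$, a fraction $1/2+O(e^{k-p/4})$ of that space has such a weight. The step thus succeeds with probability $2^{-j-1}(1+O(2^{-\Omega(p)}))$ if $C_j$ does not contain the all-one vector, and with twice this probability otherwise. The product over $0\le j\le k-2$ gives (\ref{values}). The all-one vector enters at a given step with probability $O(2^{k-p})$, so the sequences in which it enters contribute a relative error of $2^{O(k)-p}$.

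For $v\ge2$, put $s=v+1$, so that $k^s\le cp$. The weight function of a uniform generator matrix is a sum of $p$ independent random generators of $\Gamma_s$. The value of a character of $\Gamma_s$ at the generator given by $g$ is $\ee(2^{-s}\sum_an_a[a\cdot g])$ for some integers $n_a$. As a function of $g$, the inner sum belongs to $\Gamma_s$ and vanishes at $0$. For a nontrivial character it is nonconstant, so by Lemma \ref{gamma}(ii) it takes two values with probability at least $2^{-2^s}$ each. The mean of the character thus has modulus $1-\Omega(1)$. For small $c$, Fourier inversion shows that each element of $\Gamma_s$ occurs with probability $(1+o(1))/|\Gamma_s|$. Rank deficiency has probability at most $2^{k-p}=o(1/|\Gamma_s|)$.

It remains to estimate the fraction of functions $P\in\Gamma_s$ that omit the value $2^v$. It is at least $1/|\Gamma_s|$. For the upper bound, fix $P\bmod2^v$. Its zero set contains $0$, so it projects onto $\F^J$ with $|J|\ge k-2^v$. We may add $2^vf$ to $P$, where $f$ is any polynomial over $\F$ in the variables $J$, of degree at most $s$ and without constant term. At most one such $f$ makes the sum omit $2^v$. The fraction is therefore at most $2^{-\binom{k-2^v}{v+1}}$. Lemma \ref{gamma}(i) completes the proof.
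\hfill\qed
\end{lemma}

\begin{theorem}\label{exact}
For each $v\ge0$ there is $c>0$ such that, if $k^{2v-1}\Lambda\le cp$, then $\Prob[A_w(H)=0]$ is given by (\ref{values}), and
\[
\Prob[C(H)\in\mathcal D_v\mid A_w(H)=0]\to1.
\]
(Proof) The hypothesis is equivalent to $k^{v+1}\le\sqrt c\,T$. Apply Theorem \ref{localglobal} with $s=v+1$. For small $c$, the probability that $C$ misses $w$ and lies outside $\mathcal D_v$ is at most $2^{-2k^{v+1}}$. This is negligible in comparison with (\ref{values}). Both missing $w$ and belonging to $\mathcal D_v$ are inherited by subcodes, so (\ref{models}) transfers the result to $C(H)$.
\hfill\qed
\end{theorem}

For example, if $p\equiv4\pmod 8$ and the rate is small, then $\Phi(H)$ has no two orthogonal columns with probability $(1+o(1))2^{-k(k-1)/2}$.

The next theorem is uniform in $v$. Its lower bound shows that (\ref{values}) no longer gives $\Prob[A_w(H)=0]$ once $k^{2v-1}/p$ is large and $k\le p/30$. The range in Theorem \ref{exact} is thus optimal up to a factor $O(\Lambda)$.

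\begin{theorem}\label{all}
Assume that $k\ge p^\eta$. With constants depending only on $\eta$,
\[
\Prob[A_w(H)=0]\le2^{-\Omega(\min\{k^{v+1},\,k\sqrt{kp/\Lambda}\})}.
\]
If also $k\le p/30$, then
\[
\Prob[A_w(H)=0]\ge2^{-O(\min\{k^{v+1},\,k\sqrt{kp}\})}.
\]
(Proof) The case $v=0$ is contained in Theorem \ref{exact}. Let $v\ge1$, and use (\ref{models}) to work with $C$. Let $c\le1$ be valid in Theorem \ref{localglobal} for all $s\le2/\eta$. Take the largest $s\le v$ with $k^s\le cT$. Then $1\le s\le2/\eta$, since $T/k\to\infty$ and $T\le p^2$. The zero codeword has weight congruent to $w$ modulo $2^s$, and either $s=v$ or $k^{s+1}>cT$. Theorem \ref{localglobal} gives the upper bound.

For the lower bound, let $t\defeq\lceil4\sqrt{kp}\rceil\le p-k$. The code $C$ vanishes on the first $t$ coordinates with probability at least $2^{-kt}/4$. By (\ref{ybound}), $w-(p-t)/2\ge\sqrt{kp}$. Hoeffding's inequality then bounds the conditional mean number of codewords of weight $w$ by $2^ke^{-2k}=o(1)$. This proves the bound $2^{-O(k\sqrt{kp})}$. If $k^{v+1}$ is the smaller exponent, then $v$ is bounded in terms of $\eta$. In that case, either Lemma \ref{local} applies or $k\sqrt{kp}=O(k^{v+1})$.
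\hfill\qed
\end{theorem}

\begin{corollary}\label{incoh}
Fix $0<\epsilon<1$ and $\alpha=r/p$ with $0<\alpha<H_2((1-\epsilon)/2)$. For some $c=c(\epsilon,\alpha)>0$ and all large $p$,
\[
\Prob[\mu(\Phi(H))\le\epsilon]\le2^{-cp^2}.
\]
In particular, the exponent $f_1(\epsilon,\alpha)$ of \cite{wad} is $-\infty$.\\
(Proof) Let $w$ be the largest even integer below $(1-\epsilon)p/2$. Then (\ref{standing}) holds for some $\eta>0$. Both $\mu(\Phi(H))\le\epsilon$ and the event defining $f_1$ imply $A_w(H)=0$. Apply Theorem \ref{all}.
\hfill\qed
\end{corollary}

\section{Concluding remarks}

We have found two ways for a random linear code to miss an expected weight. A congruence on the weights costs about $k^{v+1}/(v+1)!$ bits, and zero coordinates cost $O(k\sqrt{kp})$ bits at low rate. Theorem \ref{all} shows that no other way is cheaper than the better of these by more than a factor $O(\sqrt\Lambda)$. This factor is a constant at fixed rate. We have not removed it when the rate tends to zero.

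Every nonempty event in the ensemble has probability at least $2^{-rp}$. Hence the probability in Corollary \ref{incoh} is either $0$ or $2^{-\Theta(p^2)}$. Deciding between these alternatives amounts to deciding whether the Gilbert--Varshamov bound is tight for linear codes with all nonzero weights near $p/2$, which our results do not settle.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{affine}}
Let $V$ be the direction space of the affine subspace.

(i) Expand the product of the factors
\[
\ee(\xi U_j)=\ee(\xi/2)\bigl(\cos\pi\xi-i(-1)^{U_j}\sin\pi\xi\bigr).
\]
Only the terms indexed by $V^\perp$ have nonzero mean. This space projects injectively on at most $t$ coordinates, and $\tan\pi|\xi|\le4|\xi|\le1$. The modulus of the mean is therefore at most $(\cos\pi\xi)^N(1+4|\xi|)^t$, and (\ref{cos}) gives the claim.

(ii) The vector $U$ is uniform on some set of at least $N-t$ coordinates. The words of $V$ supported on this set form a space of dimension at least $N-2t\ge N/3$, so one of them, $y$, has weight at least $N/3$. The vectors $U$ and $U+y$ have the same distribution. Their signed sums differ by a sum $R$ of $w_h(y)$ independent uniform signs. By the triangle inequality and (\ref{cos}),
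\[
4E\|\beta+\zeta\textstyle\sum_i\pm U_i\|^2\ge E\|\zeta R\|^2\ge\dfrac{1-|\cos2\pi\zeta|^{N/3}}{20}.
\]
Another application of (\ref{cos}) proves the claim.

(iii) Split the coordinates into halves of lengths $N_1$ and $N_2$, differing by at most one. Let $V_1$ and $V_2$ consist of the words of $V$ supported on the respective halves. Each has only even weights and has codimension at most $t$ in its half. Condition on the coset of $V_1\oplus V_2$ containing $U$. The two halves become independent, and their weights have fixed parities. Let $q_1$ and $q_2$ be the distributions of these weights. Call $x$ {\em admissible} for half $j$ if it has the correct parity and $|x-N_j/2|\le2t$.

Put $\theta\defeq t^2/N\ge\ln N$ and $D\defeq\lceil K^{3/2}\theta\rceil$, where $K$ is a large absolute constant. For large $K_0$, we have $D\le t/4$ and $Kt/N\le1/4$. We claim that $q_j(x)>1000^{-D}$ for all but at most $t/4$ admissible $x$. This implies (iii), because there are at least $t-1$ pairs $(x,w'-x)$ in which both entries are admissible.

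For admissible $x$, Fourier inversion gives
\[
q_j(x)=2\int_{|\xi|\le1/4}\phi(\xi)\,\ee(-\xi(x-N_j/2))\,d\xi,
\]
where $\phi(\xi)\defeq\sum_yq_j(y)\ee(\xi(y-N_j/2))$. By (i), the range $|\xi|>Kt/N$ contributes at most $e^{-K^2\theta}$. In the remaining range, $|2\pi\xi(x-N_j/2)|\le4\pi K\theta$. Replacing the exponential by its Taylor polynomial gives a polynomial $P$ of degree less than $D$ such that
\[
|q_j(x)-P(x)|\le e^{-K^2\theta}+(35/\sqrt K)^D\le1000^{-D}
\]
for every admissible $x$.

If the claim fails, then $|P|\le2\cdot1000^{-D}$ at $D$ admissible points with consecutive gaps at least $t/(8D)$. By Lagrange interpolation, every admissible $x$ then satisfies
\[
|P(x)|\le\frac2{1000^D}\sum_{i=0}^{D-1}\frac{(32D)^{D-1}}{i!\,(D-1-i)!}\le2\left(\frac{64e}{1000}\right)^D.
\]
Hence $q_j(x)\le3\cdot5^{-D}<1/(2N)$ for all admissible $x$. However, at least $N_j-t$ coordinates of the half are independent and uniform, so its weight is admissible with probability at least $1/2$ by Hoeffding's inequality. This is a contradiction.
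\hfill\qed

\subsection*{Proof of Lemma \ref{tensor}}
We use a bound on the bias of random polynomials. Bounds of this kind are due to \cite{BHL} for the whole space and to \cite{AGMR} for general sources, and we include a short proof of the version needed. Let $|Z|\ge2^y$ and $\phi:Z\to\{\pm1\}$, and let $f$ be a uniform polynomial of degree at most $s$ over $\F$. Then, for some $0<c_s\le1$,
\begin{equation}\label{bias}
\Prob\bigl[|E_{a\in Z}\,\phi(a)(-1)^{f(a)}|>2^{-c_sy}\bigr]\le2^{-c_sy^s}.
\end{equation}

For $s=1$, this follows from (\ref{pars}). For $s\ge2$, put $c=c_{s-1}$ and $j=\lfloor cy/4\rfloor$. By Lemma \ref{hash}, some $\sigma:\F^k\to\F^j$ divides $Z$ into balanced buckets, each of size at least $2^{y/2}$. Write $f=f_0+\sum_{l=1}^j(\sigma a)_lf_l$ with independent uniform polynomials, where $f_0$ has degree at most $s$ and the others have degree at most $s-1$. Condition on $f_0$.

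Call a bucket {\em biased} if the average of $\phi(-1)^f$ over it exceeds $2^{-cy/2}$ in absolute value. For linearly independent labels $\lambda$, the polynomials $\sum_l\lambda_lf_l$ are independent and uniform. By induction, the labels of the biased buckets span a space of dimension at least $j/2$ with probability at most
\[
\bigl(2^j2^{-c(y/2)^{s-1}}\bigr)^{j/2}=2^{-\Omega(y^s)}.
\]
Otherwise at most $2^{j/2}$ buckets are biased, and the average over $Z$ has absolute value at most $2^{1-j/2}+2^{-cy/2}$. This proves (\ref{bias}).

For a uniform tensor $M$, the function $f(a)=\langle M,a^{\otimes s}\rangle$ is a uniform polynomial of degree at most $s$ without constant term. The constant term does not affect (\ref{bias}). Fourier inversion and H\"older's inequality now give
\begin{align*}
\Prob\bigl[\textstyle\sum_ja_j^{\otimes s}=0\bigr]&\le\max_jE_f\bigl|E_{a_j}(-1)^{f(a_j)}\bigr|^N\\
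&\le2^{-c_syN}+2^{-c_sy^s}.
\end{align*}
\hfill\qed

\end{document}
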